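# Anytime Unimodal Bandits: The Trade-off Between Mean and Almost-Sure Convergence of the Sampled Arms

Claude

*Autonomous unpublished manuscript*

***Abstract*—An algorithm that tunes a running system pays for every arm it tries, so the sampled arms $x_t$ themselves should converge to the optimal arm $x^*$. For unimodal rewards with a known minimum slope, Kunne, Maggi, Cohen and Xu gave an anytime algorithm that converges in probability, with a guaranteed error of order $t^{-1/6}$. We give anytime algorithms that *i)* converge almost surely on every unimodal function and *ii)* reach the optimal mean error $t^{-1/2}$ under the slope condition, without knowing the slope. We then show that *iii)* the best mean rate and the best almost-sure rate are incompatible, and we determine all attainable pairs of regular rates, up to constants, for every moment $p>0$. The trade-off changes form at $p=2$. An optimal mean absolute error allows the almost-sure rate $(\log\log t)/\sqrt t$ and no better one, whereas an optimal mean square error forces excursions larger than $t^{-1/2}$ by a power of $\log t$. We also obtain $O(\sqrt T)$ regret, with no logarithmic factor, for peaks of unknown order $\xi\ge1$.**

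***Index Terms*—multi-armed bandits, unimodal, anytime algorithms, last iterate, iterated logarithm**

## I. Introduction

A function $f$ on an interval is unimodal if it rises up to a point $x^*$ and falls after it. Such functions describe many resource allocation problems. A cloud orchestrator, for instance, degrades the service when it reserves too little and wastes capacity when it reserves too much [1]. It observes only noisy values of $f$, and it does not know how long the client will stay.

In this setting every trial allocation is imposed on the client. Two questions therefore arise about the arm $x_t$ sampled at time $t$. How far is it from $x^*$ on average? How far does it stray during a single, indefinitely long run?

For the mean of independent Gaussian observations the answers are $t^{-1/2}$ and $\sqrt{\log\log t/t}$, and the empirical mean achieves both. We show that a unimodal bandit algorithm can achieve either rate, but not both. Detecting that the current guess is wrong requires samples at some distance from it, and these samples count as errors when the guess is right.

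**Main contributions.** We strengthen the main theorem of [1] as follows.

*i)* Our algorithms converge almost surely on every unimodal function, with no slope or continuity assumption (Theorems 2 and 3).

*ii)* Under the minimum slope $\lambda$ assumed in [1], they achieve an $L^p$ error $O(1/(\lambda\sqrt t))$ at every time $t$, without knowing $\lambda$.

*iii)* Our main result, Theorem 5, concerns factors $1\le w\le u$ that grow regularly. An $L^p$ error $O(w(t)/\sqrt t)$ and an almost-sure error $O(u(t)/\sqrt t)$ can be guaranteed together if and only if $I_p(t)=\Omega(\log\log t)$, where

$$
I_p(t)=\begin{cases} w(t)^p\,u(t)^{2-p}, & 0<p<2,\\[3pt] w(t)^2\Big(1+\log\dfrac{u(t)}{w(t)}\Big), & p\ge 2.\end{cases}\tag{1}
$$

Moreover, under this moment constraint the smallest probability of an error of order $u(t)/\sqrt t$ is $\exp(-\Theta(I_p(t)))$.

*iv)* We bound the regret, for which [1] has no result. It is $O(\sqrt T)$ for peaks of any unknown order $\xi\ge1$ (Theorem 6). In the Lipschitz case, the product of the regret bound and the almost-sure error bound must be at least of order $\log\log t$, and this is attained (Corollary 5.1).

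**Paper organization.** Sections II and III present the model and earlier work. Section IV introduces the algorithm Zoom, which is optimal for $p\ge2$. Section V gives a variant for $p<2$. Section VI contains the lower bounds, the characterization and the regret bounds. The longer proofs are in the Appendix.

## II. Our model

The arm space is $[0,1]$. Arm $x$ has a reward distribution $M_x$ with mean $f(x)\in[0,1]$. At step $t=1,2,\dots$ a possibly randomized algorithm chooses $x_t$ and observes a fresh draw from $M_{x_t}$. We assume $\mathbb E\,e^{v(Y-f(x))}\le e^{v^2/2}$ for $Y\sim M_x$ and all real $v$. This covers rewards in $[0,1]$ and Gaussian rewards of unit variance.

**Assumption 1 (unimodality).** *There is $x^*\in[0,1]$ such that $f$ is strictly increasing on $[0,x^*]$ and strictly decreasing on $[x^*,1]$.*

**Assumption 2 (minimum slope).** *There is $\lambda>0$ such that $|f(x)-f(y)|\ge\lambda|x-y|$ whenever $x,y\in[0,x^*]$ or $x,y\in[x^*,1]$.*

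These are the assumptions of [1], where $\lambda$ is called $C_L$. They imply $\lambda\le2$. We use the normalized error

$$X_t=\lambda\sqrt t\,|x_t-x^*|$$

and write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Logarithms are natural unless a base is shown.

A pair $(w,u)$ of functions on $[1,\infty)$ is *$K$-regular* if $w$ and $u/w$ are nondecreasing and at least $1$, and $u(2t^2)\le Ku(t)$ for all $t$. It is *regular* if this holds for some $K$. Constants and powers of $\log t$ or $\log\log t$, truncated below at $1$, give examples. For a $K$-regular pair, $u$ is bounded by a power of $\log t$ for large $t$, the function $I_p\ge1$ is nondecreasing, and

$$w(2t^2)\le Kw(t),\qquad I_p(2t^2)\le K^2I_p(t).\tag{2}$$

**Problem.** *Given $p>0$ and a regular pair $(w,u)$, find an algorithm and a constant $C$ such that, on every instance satisfying Assumptions 1 and 2,*

$$\|X_t\|_p\le Cw(t)\ \text{ for all }t,\qquad \limsup_{t\to\infty}\frac{X_t}{u(t)}<\infty\ \text{ almost surely}.$$

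The algorithm is given neither $\lambda$ nor a horizon. When it exists, we call $(w,u)$ *$p$-attainable*.

## III. Related works

Yu and Mannor [2] proposed Line Search Elimination (LSE) for continuous unimodal bandits. Combes and Proutière [3] proved regret $O(\sqrt{T\log T})$ and final optimization error $O(\sqrt{\log T/T})$ for peaks that behave as $|x-x^*|^\xi$, with $\xi$ unknown. Both methods use the horizon $T$. The closest work to ours is [1], which adds backtracking to LSE and makes it anytime. Cutkosky et al. [4] give a unimodal optimizer that adapts to Lipschitz constants and other parameters.

For convex functions on an interval, Carpentier et al. [5] recently obtained an expected optimization error $O(T^{-1/2})$, with no logarithm. Their guarantee concerns one point recommended at the end of a known budget. Guarantees on every played arm were studied by Liu et al. [6] for finite and linear bandits.

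Conflicts between expectation and tail behavior are known for the regret of finite-armed bandits [7], [8]. In zero-sum games with bandit feedback, Fiegel et al. [9] show that convergence of the played strategies limits the information gathered, and their $L^p$ rates also change form at $p=2$. Ou, Paudice and Wang [10] separate expected and almost-sure rates for stochastic gradient descent under a variance bound. To our knowledge, the attainable pairs of mean and almost-sure rates have not been determined before for unimodal bandits.

Several of our tools are classical. The analysis of backtracking as a biased random walk goes back to noisy binary search [11], and it appears in [1] and in first-order optimization [12]. Accepting a move only after a sufficiently large observed difference is standard in stochastic direct search [13]. Iterated-logarithm lower bounds obtained by combining many scales go back to Farrell [14]; see also [15].

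## IV. The Zoom algorithm

We first recall the result that we improve, and then describe our algorithm and its guarantees.

### A. LSE-backtrack

At iteration $n$, LSE-backtrack samples six arms. According to which one looks best, it shrinks or stretches its search interval by the golden ratio $\varphi$.

**Theorem 1** ([1, Theorem 2]). *Let each arm be sampled $\lambda^{-2}\varphi^{2(n+3)}\log(8/\delta)$ times at iteration $n$, with $\delta\le0.074$ and initial interval $[0,1]$. After $3n$ iterations, with probability at least $1-2^{-n}$, the search interval and $x^*$ lie in a common interval of length $\varphi^{-n}$.*

These $3n$ iterations take $t\asymp\lambda^{-2}\varphi^{6n}$ steps. The guaranteed error is thus of order $(\lambda^2t)^{-1/6}$, with failure probability about $(\lambda^2t)^{-0.24}$.

### B. Zoom: Algorithm description

A *state* $(c,k)$ consists of a center $c\in[0,1]$ and an integer depth $k\ge2$. Its mesh is $s=2^{-k}$. It *frames* $x^*$ if $|c-x^*|\le4s$. Every state of depth $2$ frames $x^*$.

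Zoom shrinks only when the samples show a significant peak. In all other cases it expands. The mesh therefore settles at the scale where the variation of $f$ is just detectable, and no knowledge of $\lambda$ is needed.

**Algorithm 1: Test$(c,k;N,\tau)$**

1. Set $s=2^{-k}$. For each $x=c+js$ with $j\in\{-6,\dots,6\}$:
   - if $x\in[0,1]$, sample it $N$ times and let $\hat f(x)$ be the average reward;
   - otherwise set $\hat f(x)=-\infty$, and play $c$ for $N$ steps, ignoring the rewards.
2. Call the points with $|j|\le4$ *candidates*. Let $z$ be the leftmost candidate maximizing $\hat f$.
3. If $\hat f(z)\ge\max\{\hat f(z-2s),\hat f(z+2s)\}+\tau$, return $(z,k+1)$. {*Shrink*}
4. Otherwise return $(c,\max\{k-1,2\})$. {*Expand*}

Given $p$ and a $K$-regular pair $(w,u)$, set

$$
A=36K^{16}\cdot\begin{cases}p,&p\ge2,\\ 4/(2-p),&p<2,\end{cases}\qquad N_n=2^{n-1},\qquad \tau_n=4\,w(N_n)\sqrt{A/N_n}.\tag{3}
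$$

**Algorithm 2: Zoom**

1. Initialize $(c,k)\leftarrow(1/2,2)$.
2. For $n=1,2,\dots$, set $(c,k)\leftarrow\text{Test}(c,k;N_n,\tau_n)$.

### C. Zoom: High probability and moment bounds

**Theorem 2.** *Let $p\ge2$ and let $(w,u)$ be $K$-regular. Run Zoom.*

*(i) Under Assumption 1 alone, $x_t\to x^*$ almost surely.*

*(ii) Under Assumptions 1 and 2, with a constant $C=C(p,K)$, for all $t\ge1$ and $v\ge1$,*

$$\|X_t\|_p\le Cw(t),\qquad \Pr\big(X_t>Cw(t)v\big)\le2\,(ev)^{-w(t)^2}.$$

*In particular, $\Pr(X_t>Cu(t))\le2e^{-I_p(t)}$.*

*(iii) If in addition $I_p(t)\ge2\log\log t$ for all large $t$, then almost surely $X_t\le Cu(t)$ for all large $t$.*

For constant $w$, the error is of order $(\lambda^2t)^{-1/2}$. At the radius $(\lambda^2t)^{-1/6}$ of Theorem 1, the failure probability is $O((\lambda^2t)^{-w^2/3})$. This improves on Theorem 1 already for $w=1$, and a larger $w$ gives any desired power.

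The mean rate is optimal. Consider Gaussian rewards and two tents $1-\lambda|x-\theta|$ whose peaks are $1/(\lambda\sqrt t)$ apart. The laws of the first $t$ steps have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, $\Pr(X_t\ge1/2)\ge1/4$ for one of the two tents.

**Adaptation to prior belief.** A prior guess can be used as the initial state. Parts (i) and (iii) hold from any initial state, whether or not it frames $x^*$ (Appendix C).

## V. A guarded variant: Zoom-guard

A moment of order $p<2$ penalizes distant samples only mildly, so the algorithm can afford to take them occasionally. Zoom-guard runs a second search, the *guard*, at a coarser scale and on a fraction about $(w/u)^p$ of the steps. The main search is forced to stay near the guard. In addition to (3), set

$$\rho_n=\frac{u(N_n)}{w(N_n)},\qquad \bar N_n=\lceil\rho_n^{-p}N_n\rceil,\qquad \bar\tau_n=\rho_n\tau_n.$$

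**Algorithm 3: Zoom-guard**

Initialize the main state $(c,k)$ and the guard state $(\bar c,\bar k)$ to $(1/2,2)$. For $n=1,2,\dots$:

1. If $k<\bar k$ or $|c-\bar c|>8\cdot2^{-\bar k}$, set $(c,k)\leftarrow(\bar c,\bar k)$. {*Reset*}
2. Set $(c,k)\leftarrow\text{Test}(c,k;N_n,\tau_n)$ and $(\bar c,\bar k)\leftarrow\text{Test}(\bar c,\bar k;\bar N_n,\bar\tau_n)$. The two tests use separate samples, and their $13(N_n+\bar N_n)$ steps are played in a uniformly random order.

**Theorem 3.** *Let $0<p<2$ and let $(w,u)$ be $K$-regular. Run Zoom-guard.*

*(i) Under Assumption 1 alone, $x_t\to x^*$ almost surely.*

*(ii) Under Assumptions 1 and 2, with a constant $C=C(p,K)$, for all $t\ge1$,*

$$\|X_t\|_p\le Cw(t),\qquad\Pr\big(X_t>Cu(t)\big)\le2e^{-I_p(t)}.$$

*(iii) If in addition $I_p(t)\ge2\log\log t$ for all large $t$, then almost surely $X_t\le Cu(t)$ for all large $t$.*

## VI. The limits of anytime bandits

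### A. Attainable rates

Let $\mathcal G(\lambda,L)$ be the set of instances with Gaussian rewards of unit variance whose mean is $L$-Lipschitz and satisfies Assumptions 1 and 2. The following bound applies even to algorithms that know $\lambda$ and $L$. Its conclusion holds on each individual instance whose mean is positive.

**Theorem 4.** *Let $p>0$ and let $(w,u)$ be regular. Suppose that an algorithm satisfies $\|X_t\|_p\le Dw(t)$ for all $t$ on every instance of $\mathcal G(\lambda,L)$, for some $D\ge1$. Let $f\in\mathcal G(\lambda,L)$ with $\min f>0$.*

*(i) There is $C=C(p,D,L/\lambda)$ such that $\Pr_f(X_t>Du(t))\ge e^{-CI_p(t)}$ for all large $t$.*

*(ii) If $\liminf_t I_p(t)/\log\log t=0$, then $\limsup_t X_t/u(t)=\infty$ almost surely under $f$.*

Since $D$ can be increased freely, part (i) shows that the exponent $I_p$ in Theorems 2 and 3 is optimal up to a constant. Part (ii) completes our main result.

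**Theorem 5.** *For every $p>0$, a regular pair $(w,u)$ is $p$-attainable if and only if*

$$\liminf_{t\to\infty}\frac{I_p(t)}{\log\log t}>0.$$

*Proof.* Necessity is Theorem 4(ii). For sufficiency, multiply $w$ and $u$ by a constant $b\ge1$. This preserves $K$-regularity and multiplies $I_p$ by $b^2$. For large $b$, Theorem 2 or Theorem 3 applies. □

The table lists some cases. Each entry on the right is optimal among regular rates, given the requirement on the left.

| Required $L^p$ error | Almost-sure error |
|---|---|
| $O(t^{-1/2})$, $p=1$ | $(\log\log t)/\sqrt t$ |
| $O(t^{-1/2})$, $0<p<2$ | $(\log\log t)^{1/(2-p)}/\sqrt t$ |
| $O(t^{-1/2})$, $p\ge2$ | $(\log t)^{\epsilon}/\sqrt t$ for any fixed $\epsilon>0$, but not $(\log t)^{o(1)}/\sqrt t$ |
| $O(\sqrt{\log\log t/t})$, any $p$ | $\sqrt{\log\log t/t}$ |

By Theorem 5, the almost-sure rate in the last row is attainable only with $w\asymp\sqrt{\log\log t}$. Dropping the moment requirement altogether does not improve that rate.

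**Proposition 1.** *Let $0<\lambda\le1$ and $f_\theta(x)=1-\lambda|x-\theta|$, with Gaussian rewards of unit variance. For every algorithm and Lebesgue-almost every $\theta\in[0,1]$, almost surely $\limsup_tX_t/\sqrt{\log\log t}\ge1/3$.*

### B. Regret

Let $R_T=\sum_{t\le T}\mathbb E[f(x^*)-f(x_t)]$. The case $p=1$ of the trade-off persists when only the regret is constrained.

**Corollary 5.1.** *Let $0<\lambda\le\min\{1,L\}$ and let $(w,u)$ be regular. The following are equivalent.*

*(a) Some algorithm has $R_T=O(w(T)\sqrt T)$ uniformly over $\mathcal G(\lambda,L)$, and $|x_t-x^*|=O(u(t)/\sqrt t)$ almost surely on each instance of that class.*

*(b) $w(t)u(t)=\Omega(\log\log t)$.*

Zoom also adapts to flatter peaks, such as quadratic ones, which violate Assumption 2.

**Theorem 6.** *Run Zoom with $w\equiv1$, $K=1$ and $p=2$. Let Assumption 1 hold. Suppose that, for some $\xi\ge1$ and $\lambda,L>0$, we have $|f(x)-f(y)|\ge\lambda|x-y|^\xi$ on each side of $x^*$, and $f(x^*)-f(x)\le L|x-x^*|^\xi$ for all $x$. Then for all $t$ and $T$,*

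$$\mathbb E[f(x^*)-f(x_t)]\le\frac{C_\xi L}{\lambda\sqrt t},\qquad R_T\le\frac{2C_\xi L}{\lambda}\sqrt T,$$

*where $C_\xi$ depends only on $\xi$.*

The class studied in [3] satisfies these hypotheses when $\xi\ge1$, because $b^\xi-a^\xi\ge(b-a)^\xi$ for $b\ge a\ge0$. For these exponents, Theorem 6 removes both the factor $\sqrt{\log T}$ and the need to know $T$ from the bounds of [3]. It does not cover $\xi<1$, which [3] allows.

## VII. Conclusion

We determined, up to constants, which mean and almost-sure convergence rates the sampled arms of a unimodal bandit can have together. Two anytime algorithms attain the whole frontier without knowing the slope of the reward. For an orchestrator, the optimal $\sqrt T$ regret is compatible with allocations that eventually stay within $O((\log\log t)/\sqrt t)$ of the optimum, and with no smaller regular bound. Our constants are large and have not been optimized, and we have not evaluated the algorithms numerically.

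## VIII. Appendix

### A. Three lemmas

For $0<s\le1/4$, let $\omega(s)$ be the infimum of $|f(x)-f(y)|$ over pairs on the same side of $x^*$ with $|x-y|\ge s$. This function is nondecreasing. It is positive under Assumption 1, because each such pair encloses one of the finitely many intervals $[x^*+js/2,\,x^*+(j+1)s/2]\subseteq[0,1]$ with $j\in\mathbb Z$.

The *error* $\varepsilon$ of a test is the maximum of $|\hat f-f|$ over its grid points in $[0,1]$. Conditionally on the past,

$$\Pr(\varepsilon\ge y)\le26\,e^{-Ny^2/2}.\tag{4}$$

The test is *inaccurate* if $\varepsilon\ge\tau/2$. By (4),

$$N\tau^2\ge16a\ \text{ and }\ a\ge4\quad\Longrightarrow\quad\Pr(\text{inaccurate}\mid\text{past})\le26e^{-2a}\le e^{-a}.\tag{5}$$

**Lemma 1.** *Let a test take $(c,k)$ to $(c',k')$, and let $s=2^{-k}$.*

*(a) If it shrinks and $2\varepsilon<\tau+\omega(s)$, then $|c'-x^*|<2s$, so the new state frames $x^*$.*

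*(b) If $(c,k)$ frames $x^*$ and $2\varepsilon+\tau\le\omega(s)$, then it shrinks.*

*(c) In all cases, $|c'-c|\le4s$ and $f(c')\ge f(c)-2\varepsilon$.*

*Proof.* (a) If $x^*\ge z+2s$, then $\hat f(z)-\hat f(z+2s)\le2\varepsilon-\omega(s)<\tau$, and the test does not shrink. The case $x^*\le z-2s$ is symmetric.

(b) First, $x^*<z+s$. Otherwise $z+s\le x^*\le c+4s$, so $z+s$ is a candidate with $\hat f(z+s)\ge\hat f(z)+\omega(s)-2\varepsilon>\hat f(z)$, which is impossible.

Suppose $z+2s\le1$. Put $y=z$ if $x^*\le z$, and $y=z+s$ otherwise. In both cases $y$ is a candidate and $x^*\le y\le z+s$. Hence

$$\hat f(z+2s)\le\hat f(y)-\omega(s)+2\varepsilon\le\hat f(z)-\tau.$$

If $z+2s>1$, then $\hat f(z+2s)=-\infty$ and the same conclusion holds. The left side is symmetric.

(c) This holds because $c$ is a candidate and $c'\in\{c,z\}$. □

Now assume $\omega(s)\ge\lambda s^\xi$ for some $\xi\ge1$. We take $\xi=1$ except in the proof of Theorem 6. For a state $(c,k)$ and a threshold $\tau$, define

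$$g=\max\{l\in\mathbb Z:\ l\le k,\ |c-x^*|\le4\cdot2^{-l}\},\qquad\kappa=\frac1\xi\log_2\frac{\lambda}{2\tau},$$

$$\ell=(\kappa-2-g)_+,\qquad Z=2\ell+2(k-g).$$

Here $g\ge2$, and $g=k$ exactly when the state frames $x^*$. The *potential* $Z$ adds the lag behind the target depth $\kappa$ to the number of levels that must be undone. Since $g\ge\kappa-2-\ell$,

$$2^{-g}\le4\,(2\tau/\lambda)^{1/\xi}\,2^{Z/2}.\tag{6}$$

All arms played by the test lie within $10\cdot2^{-g}$ of $x^*$. The initial state has $Z=0$ whenever $\tau\ge1$, because $\lambda4^{-\xi}\le\omega(1/4)\le1$ gives $\kappa\le2$.

**Lemma 2.** *Run a test with threshold $\tau$ from a state of potential $Z$, and let $B$ be the indicator that it is inaccurate. Let $Z'$ be the potential of the new state for a threshold $\tau'\ge\tau/\sqrt2$. Then $Z'\le(Z-1+8B)_+$.*

*Proof.* We have $\kappa'\le\kappa+1/2$. There are four cases.

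- *$B=0$ and the test shrinks.* By Lemma 1(a), $g'=k'\ge g+1$. Thus $Z'=2\ell'\le(2\ell-1)_+\le(Z-1)_+$.
- *$B=0$, the test expands, and $g<k$.* Then $k'=k-1$, $g'=g$ and $\ell'\le\ell+1/2$. Thus $Z'\le Z-1$.
- *$B=0$, the test expands, and $g=k$.* By Lemma 1(b), $\lambda2^{-k\xi}\le\omega(2^{-k})<2\tau$, so $k>\kappa$. Then $g'=k'\ge k-1>\kappa'-2$, and $Z'=0$.
- *$B=1$.* By Lemma 1(c), $|c'-x^*|\le8\cdot2^{-g}$. Since $k-1\le k'\le k+1$, we get $g'\ge g-1$, $\ell'\le\ell+3/2$ and $k'-g'\le k-g+2$. Thus $Z'\le Z+7$. □

Put $\gamma=1/(36K^{10})$. By (3), $\gamma A\ge K^6\max\{2,p\}$, and $\gamma A\ge p/(2-p)$ when $p<2$.

**Lemma 3.** *Let $(a_n)$ be a deterministic nondecreasing sequence with $a_{2n}\le K^2a_n$ and $\gamma a_1\ge1$. Let $B_n$ be adapted indicators with $\Pr(B_n=1\mid\text{past})\le e^{-a_n}$. Suppose that $Z_1=0$ and $0\le Z_{n+1}\le(Z_n-1+8B_n)_+$. Let $J_n=n-\max\{i\le n:Z_i=0\}$. Then for $y\ge0$ and $0<\theta\le\gamma a_n/2$,*

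$$\Pr(Z_n+J_n>y)\le2e^{-\gamma a_n(1+y)},\qquad\mathbb E\big[e^{\theta Z_n}\mathbf 1\{Z_n>0\}\big]\le4e^{-\gamma a_n}.$$

*Proof.* Let $S=\sum_{i=n-J_n}^{n-1}B_i$. For each index $i$ in this sum, $Z_{i+1}>0$, so $Z_{i+1}\le Z_i-1+8B_i$. Summing gives $Z_n+J_n\le8S$.

Hence, if $S=m\ge1$, there is a set of $m$ positive indices in $[n-8m,n-1]$ on which $B_i=1$. There are at most $2^{8m}$ such sets.

In each of them, at least $m/2$ indices are at least $n/32$. Indeed, if $m\le n/16$, all indices are at least $n/2$. Otherwise the largest $\lceil m/2\rceil$ of them exceed $m/2>n/32$. For $i\ge n/32$ we have $a_n\le a_{32i}\le K^{10}a_i$. Successive conditioning gives

$$\Pr(S=m)\le2^{8m}e^{-18\gamma a_nm}\le e^{-9\gamma a_nm}.$$

The event $Z_n+J_n>y$ implies $S\ge\max\{1,y/8\}\ge(1+y)/9$. Summing the geometric series proves the first bound. The expectation in the second bound equals $\Pr(Z_n>0)+\int_0^\infty\theta e^{\theta y}\Pr(Z_n>y)\,dy$, so it follows from the first. □

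In both algorithms the iterations have deterministic lengths, and a step $t$ of iteration $n$ satisfies $N_n\le t\le52N_n$. Three applications of (2) give

$$w(t)\le K^3w(N_n),\qquad I_p(t)\le K^6I_p(N_n).\tag{7}$$

### B. Proof of Theorems 2(i) and 3(i)

*Proof.* Let $(c_n,k_n)$ be the state of Zoom, or of the guard, at the start of iteration $n$, from any initial state. Every arm played in iteration $n$ lies within $14\cdot2^{-k_n}$ of $c_n$. For Zoom-guard this follows from the reset rule. It therefore suffices to show that $k_n\to\infty$ and $c_n\to x^*$.

Since $u$ grows at most polylogarithmically, the thresholds tend to $0$ and the sample sizes eventually exceed $2^{3n/4}$. Let $\varepsilon_n$ and $B_n$ be the error and the inaccuracy indicator of the $n$-th test. By (4) and the Borel–Cantelli lemma, $\varepsilon_n\le2^{-n/4}$ eventually, almost surely. By (5) and the strong law for bounded martingale differences, $\limsup_n n^{-1}\sum_{i\le n}B_i\le e^{-4}$ almost surely.

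Fix an outcome with these two properties. By Lemma 1(c), the sequence $f(c_n)+2\sum_{i<n}\varepsilon_i$ is nondecreasing and bounded. So $f(c_n)$ has a limit $y$.

*The depth tends to infinity.* Suppose that $k_n\le k_0$ infinitely often, and fix $k>k_0$. For large $n$, the error conditions of Lemma 1(a) and (b) hold at all depths up to $k$.

Start from a late state of depth at most $k_0$. A shrink must occur, at the latest at depth $2$. From then on the states frame $x^*$ and keep shrinking, up to and including a test at depth $k$.

If $x^*+2^{-k}\le1$, that test has a candidate in $[x^*,x^*+2^{-k}]$, so its new center has value at least $f(x^*+2^{-k})-2\varepsilon_n$. The same holds on the left. This happens infinitely often, so $y\ge f(x^*\pm2^{-k})$ whenever the argument is in $[0,1]$.

As $k$ is arbitrary, strict monotonicity gives $c_n\to x^*$. Then every late state of depth at most $k_0+1$ frames $x^*$ and is shrunk. The depth therefore eventually stays above $k_0$, a contradiction.

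*The centers converge to $x^*$.* We now know that $|c_{n+1}-c_n|\to0$. If $\liminf c_n<\limsup c_n$, then two disjoint closed intervals on the same side of $x^*$ are each visited infinitely often. This contradicts the convergence of $f(c_n)$. So $c_n$ converges.

If its limit is not $x^*$, no late state frames $x^*$. By Lemma 1(a), only inaccurate tests can then shrink. Hence $k_{n+1}-k_n\le2B_n-1$ for large $n$, which contradicts $k_n\to\infty$. □

### C. Proof of Theorem 2(ii) and (iii)

*Proof.* Let $Z_n$ be the potential at the start of iteration $n$, for the threshold $\tau_n$. By (2), (5) and Lemma 2, Lemma 3 applies with $a_n=Aw(N_n)^2$; note that $N_{2n}=2N_n^2$. By (6), every step $t$ of iteration $n$ satisfies

$$X_t\le80\sqrt t\,\tau_n2^{Z_n/2}\le C_0\,w(N_n)\,2^{Z_n/2},\qquad C_0=320\sqrt{52A}.\tag{8}$$

Lemma 3 gives $\mathbb E\,2^{pZ_n/2}\le5$, which proves the moment bound. By (8), Lemma 3 and (7),

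$$\Pr\big(X_t>C_0w(t)v\big)\le\Pr(Z_n>\log v)\le2e^{-\gamma a_n(1+\log v)}\le2(ev)^{-w(t)^2}.$$

For (iii), take $v=u(N_n)/w(N_n)$. Outside an event of probability at most $2e^{-I_p(N_n)}=O(n^{-2})$, all steps of iteration $n$ have $X_t\le C_0u(N_n)\le C_0u(t)$. The Borel–Cantelli lemma concludes.

For an arbitrary initial state, define $Z_1^0=0$ and $Z^0_{n+1}=(Z^0_n-1+8B_n)_+$. By induction,

$$Z_n\le\max\Big\{Z_n^0,\ Z_1+\sum_{i<n}(8B_i-1)\Big\}.$$

The second term tends to $-\infty$ almost surely, and Lemma 3 applies to the first. So (iii) still holds. □

### D. Proof of Theorem 3(ii) and (iii)

*Proof.* Let $\bar g_n$ and $\bar Z_n$ refer to the guard at iteration $n$, with threshold $\bar\tau_n$. We have $\bar N_n\bar\tau_n^2\ge16AI_p(N_n)$, so Lemma 3 applies to $\bar Z_n$ with

$$\bar a_n=AI_p(N_n)\ge A\rho_n^{2-p}.$$

*Tail and almost-sure bounds.* All arms of iteration $n$ lie within $14\cdot2^{-\bar k}$ of $\bar c$, hence within $18\cdot2^{-\bar g_n}$ of $x^*$. By (6), on the event $\{\bar Z_n=0\}$ they all satisfy $X_t\le144\sqrt t\,\bar\tau_n\le Cu(t)$. By Lemma 3 and (7), the complementary event has probability at most $2e^{-\gamma\bar a_n}\le2e^{-I_p(t)}$. This proves the tail bound, and (iii) follows from the Borel–Cantelli lemma.

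*Effect of a reset.* Let $Z_n$ and $\tilde Z_n$ be the potentials of the main state before and after step 1 of iteration $n$, both for the threshold $\tau_n$.

Suppose that a reset occurs and $\bar Z_n=0$. Then the guard frames $x^*$. Before the reset, either $k<\bar k$ or $|c-x^*|>4\cdot2^{-\bar k}$, and in both cases $g<\bar k$. After it, $g=k=\bar k$. Hence $\tilde Z_n\le Z_n$.

After any reset, $\tilde Z_n\le\bar Z_n+2\log_2\rho_n$, since the two values of $\kappa$ differ by $\log_2\rho_n$. Therefore, in all cases,

$$2^{p\tilde Z_n/2}\le2^{pZ_n/2}+\rho_n^p\,2^{p\bar Z_n/2}\,\mathbf 1\{\bar Z_n>0\}.\tag{9}$$

By Lemma 3, the last term has expectation at most $4\rho_n^p\exp(-\gamma A\rho_n^{2-p})$. This is at most $4$, because $p\log\rho\le\frac{p}{2-p}\rho^{2-p}$.

*Moment bound.* Let $B_n$ be the indicator that the main test is inaccurate. Lemma 2 gives

$$2^{pZ_{n+1}/2}\le1+2^{p\tilde Z_n/2}\,2^{-p/2}\,2^{4pB_n}.$$

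By (5) and Jensen's inequality, $\mathbb E[2^{4pB_n}\mid\text{past}]\le(1+256e^{-A})^{p/2}\le2^{p/4}$. Put $\mu_n=\mathbb E\,2^{p\tilde Z_n/2}$. With (9), we obtain $\mu_1=1$ and $\mu_{n+1}\le2^{-p/4}\mu_n+5$. Hence $\mu_n\le5/(1-2^{-p/4})$.

A given step $t$ of iteration $n$ belongs to the guard with probability $\bar N_n/(N_n+\bar N_n)\le\rho_n^{-p}+1/N_n$, independently of the two states. We use (6), the bound $\mathbb E\,2^{p\bar Z_n/2}\le5$ and $|x_t-x^*|\le1$ to get

$$\mathbb E|x_t-x^*|^p\le\Big(\frac{80\tau_n}{\lambda}\Big)^p\mu_n+5\rho_n^{-p}\Big(\frac{80\bar\tau_n}{\lambda}\Big)^p+\frac1{N_n}.$$

Since $\bar\tau_n=\rho_n\tau_n$ and $1/N_n\le N_n^{-p/2}\le(\tau_n/\lambda)^p$, the right side is at most $C(\tau_n/\lambda)^p$. Thus $\|X_t\|_p\le Cw(t)$. □

### E. Proof of Theorem 4

We use three standard facts [16, Chapters 14 and 15]. Let $P$ and $P'$ be the laws of the first $t$ steps of one algorithm under Gaussian instances with means $h$ and $h'$. First,

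$$\mathrm{KL}(P\|P')=\tfrac12\sum_{i\le t}\mathbb E_P\big[(h-h')^2(x_i)\big].$$

Second, Pinsker's inequality bounds the total variation distance by $\sqrt{\mathrm{KL}/2}$. Third, data processing gives, for every event $E$,

$$P(E)\log\frac1{P'(E)}\le\mathrm{KL}(P\|P')+\log2.\tag{10}$$

*Proof. Alternative instances.* Let $\theta$ be the peak of $f$. By symmetry, assume $\theta\le1/2$. For $0<r\le r_0=\min\{1/2,(\min f)/(2L)\}$, define

$$f_r(x)=\begin{cases}f(x)-f(\theta)+f(\theta+r)-\lambda r,&x\le\theta,\\ f(\theta+r)-\lambda(\theta+r-x),&\theta\le x\le\theta+r,\\ f(x),&x\ge\theta+r.\end{cases}$$

Then $f_r\in\mathcal G(\lambda,L)$, its peak is $\theta+r$, and

$$0\le f(x)-f_r(x)\le2L\min\{|x-\theta-r|,\,r\}.$$

The two functions agree at the peak of $f_r$. An algorithm that samples near this peak therefore learns little about which one it faces.

Write $P_r$ for the law under $f_r$, and $\mathrm{KL}_t$ for its divergence from the law under $f$ over the first $t$ steps. Then

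$$\mathrm{KL}_t\le2L^2\sum_{i\le t}\mathbb E_r\min\{|x_i-\theta-r|,\,r\}^2.\tag{11}$$

*One time scale.* Fix $\alpha\in(0,1)$ and $T$. Put $W=w(T)$, $U=u(T)$ and $H=D(1+\alpha^{-1/p})$. For $\sqrt T\le t\le T$, define

$$r=r(t)=\frac{HU}{\lambda\sqrt t},\qquad E_t=\big\{\lambda\sqrt t\,|x_t-\theta|>DU\big\}.$$

For large $T$, we have $r(t)\le r_0$ throughout this range.

Outside $E_t$, we have $\lambda\sqrt t\,|x_t-\theta-r|\ge(H-D)U\ge\alpha^{-1/p}DW$. The moment hypothesis for $f_r$ and Markov's inequality give

$$P_r(E_t)\ge1-\alpha.\tag{12}$$

Let $q=\min\{p,2\}$. The same hypothesis gives $\mathbb E_r|x_i-\theta-r|^q\le(HW/(\lambda\sqrt i))^q$ for $i\le t$. Since $\min\{d,r\}^2\le\min\{r^2,r^{2-q}d^q\}$, comparing the sum in (11) with an integral yields

$$\mathrm{KL}_t\le\frac{2L^2H^2}{\lambda^2}\int_0^1\min\big\{U^2,\ U^{2-q}W^qy^{-q/2}\big\}\,dy.$$

For $q<2$, the integral is at most $\frac2{2-q}U^{2-q}W^q$. For $q=2$, it equals $W^2(1+2\log(U/W))$. In both cases,

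$$\mathrm{KL}_t\le C\,I_p(T),\tag{13}$$

where $C$ depends only on $p$, $D$, $\alpha$ and $L/\lambda$. Take $t=T$ and $\alpha=1/2$. Then (10), (12), (13) and $I_p\ge1$ prove (i).

*Many time scales.* Suppose that $\limsup X_t/u(t)<\infty$ with positive probability under $f$. After increasing $D$, there is $\alpha>0$ such that

$$\Pr\nolimits_f\big(X_t\le Du(t)\text{ for all }t\big)\ge3\alpha.$$

Let $Q=\lceil(LHU/(\lambda\alpha))^2\rceil$ and $t_j=\lceil\sqrt T\rceil Q^j$. Let $M$ be the largest index with $t_M\le T$. Since $\log Q=O(\log\log T)$, we have $M=(\log T)^{1-o(1)}$.

For $1\le j\le M$, let $G_j=\bigcap_{0\le i<j}E_{t_i}^c$. This event depends only on the first $t_{j-1}$ steps, and $\Pr_f(G_j)\ge3\alpha$. With $r=r(t_j)$, inequality (11) gives

$$\mathrm{KL}_{t_{j-1}}\le2L^2r^2t_{j-1}=\frac{2L^2H^2U^2}{\lambda^2Q}\le2\alpha^2.$$

By Pinsker's inequality, $P_r(G_j)\ge2\alpha$. With (12), this gives $P_r(G_j\cap E_{t_j})\ge\alpha$. By (10) and (13),

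$$\Pr\nolimits_f(G_j\cap E_{t_j})\ge e^{-C'I_p(T)},$$

where $C'$ does not depend on $j$ or $T$.

These $M$ events are disjoint, so $C'I_p(T)\ge\log M=(1-o(1))\log\log T$. This holds for all large $T$, which contradicts the hypothesis of (ii). □

### F. Proof of Proposition 1

*Proof.* Put $r_t=\sqrt{\log\log t/t}\,/(3\lambda)$. Suppose the claim fails. Then there are $\alpha>0$, $t_*\ge3$ and a set $\Theta\subseteq[0,1]$ of measure $|\Theta|>0$ such that

$$\Pr\nolimits_\theta\big(|x_t-\theta|\le r_t\text{ for all }t\ge t_*\big)\ge2\alpha\qquad\text{for all }\theta\in\Theta.$$

Let $t_j=16^j$, $d_j=3r_{t_j}$ and

$$E_j(\theta)=\{|x_t-\theta-d_j|\le r_t\text{ for }t_*\le t\le t_j\}.$$

Since $d_{j+1}/d_j\to1/4$, we have $d_j-d_i>2r_{t_j}$ for all $i>j\ge j_0$, if $j_0$ is large enough. Then $E_j(\theta)$ and $E_i(\theta)$ place $x_{t_j}$ in disjoint intervals. So the events $E_j(\theta)$, $j\ge j_0$, are disjoint.

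Suppose that $\theta'=\theta+d_j\in\Theta$. Under $\theta'$, the log-likelihood ratio of $\theta'$ to $\theta$ over $t_j$ steps is

$$\Lambda=\sum_{t\le t_j}\big(\delta_t\zeta_t+\delta_t^2/2\big).$$

Here the $\zeta_t$ are the standard Gaussian noises, and $\delta_t=f_{\theta'}(x_t)-f_\theta(x_t)$ is predictable with $|\delta_t|\le\lambda d_j$.

Let $v=t_j\lambda^2d_j^2=\log\log t_j$. By Chebyshev's inequality, $\Lambda\le v/2+\sqrt{v/\alpha}$ with probability at least $1-\alpha$ under $\theta'$. A change of measure gives

$$\Pr\nolimits_\theta(E_j(\theta))\ge\alpha\,e^{-v/2-\sqrt{v/\alpha}}=j^{-1/2+o(1)}.$$

For large $j$, this holds on a set of $\theta\in[0,1]$ of measure at least $|\Theta|-d_j\ge|\Theta|/2$. So the integral over $\theta$ of $\sum_{j\ge j_0}\Pr_\theta(E_j(\theta))$ is infinite. By disjointness it is at most $1$, a contradiction. □

### G. Proof of Corollary 5.1

*Proof.* The implication (b)⇒(a) follows from Theorem 5 with $p=1$, since $R_T\le L\sum_{t\le T}\mathbb E|x_t-x^*|$.

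Conversely, suppose that $R_t\le Dw(t)\sqrt t$ on the whole class. Take $f(x)=1-\lambda|x-1/2|$ and follow the proof of Theorem 4(ii), now with $H=2D(1+1/\alpha)$ and

$$E_t=\big\{\lambda\sqrt t\,|x_i-\theta|>2DU\text{ for some }i\in(t/2,t]\big\}.$$

By Assumption 2 and the regret bound for $f_r$,

$$\sum_{i\le t}\mathbb E_r|x_i-\theta-r|\le DW\sqrt t/\lambda.$$

Outside $E_t$, we have $\sum_{i\le t}|x_i-\theta-r|\ge DU\sqrt t/(\alpha\lambda)$. So (12) holds by Markov's inequality. Using $\min\{d,r\}^2\le rd$ in (11) gives $\mathrm{KL}_t\le2(L/\lambda)^2HD\,WU$, which is (13) for $p=1$.

Finally, if $X_i\le Du(i)$ for all $i$, then no $E_t$ with $t\le T$ occurs. The argument over many time scales therefore applies unchanged and yields (b). □

### H. Proof of Theorem 6

*Proof.* Let $s_n=2^{-k_n}$, and put

$$V_n=\max\{2|c_n-x^*|,\ 4s_n\},\qquad\eta_n=2\varepsilon_n+2\tau_n,\qquad h_n=(\eta_n/\lambda)^{1/\xi}.$$

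We claim that $V_{n+1}\le V_n+8h_n$.

If $s_n<h_n$, Lemma 1(c) gives $V_{n+1}\le V_n+8s_n$, which suffices. If $s_n\ge h_n$, then $\omega(s_n)\ge\eta_n$, so the error conditions of Lemma 1(a) and (b) hold. A shrink then gives $V_{n+1}\le4s_n\le V_n$. An expansion requires $|c_n-x^*|>4s_n$, and so gives $V_{n+1}=V_n$. This proves the claim.

Use the potential with exponent $\xi$. Lemma 3 applies with $a_n=A=72$ and $\gamma=1/36$, so $\Pr(J_n\ge j)\le2e^{-2j}$ for all integers $j\ge0$.

At $m=n-J_n$ the potential vanishes. Hence $V_m\le8s_m\le32h_m$, by (6). Every arm $x_t$ of iteration $n$ is within $2V_n$ of $x^*$, so the claim gives $|x_t-x^*|\le80\sum_{i=m}^nh_i$. By convexity,

$$\lambda|x_t-x^*|^\xi\le80^\xi(J_n+1)^{\xi-1}\sum_{j=0}^{n-1}\mathbf 1\{J_n\ge j\}\,\eta_{n-j}.$$

By (4), $\|\eta_{n-j}\|_2\le C\,2^{j/2}/\sqrt{N_n}$. Also, $\|(J_n+1)^{\xi-1}\|_4$ is bounded in terms of $\xi$ alone. Hölder's inequality with exponents $4,4,2$ gives

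$$\lambda\,\mathbb E|x_t-x^*|^\xi\le\frac{C'_\xi}{\sqrt{N_n}}\sum_{j\ge0}e^{-j/2}2^{j/2}\le\frac{C_\xi}{\sqrt t}.$$

Multiplying by $L/\lambda$ proves the first bound. Summing over $t\le T$ proves the second. □
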